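# Beta Divergence and Deviance Beyond Dispersion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta divergence is half of a unit deviance when its variance function comes from an exponential dispersion model. This paper removes that hypothesis and determines the resulting error. In any dimension, the identity holds asymptotically for small dispersion, and the best rate characterizes the Hölder, Gevrey or analytic regularity of the variance function. For the power variance functions μ^p with 0 < p < 1, where no Tweedie model exists, we find the exact optimal exponent of the error and prove that it is attained.

## I. Introduction

Minimizing a divergence is a likelihood method only if some distribution stands behind the divergence. Yılmaz [1] attached a beta divergence to the variance function $v$ of an exponential dispersion model and identified it with half of the unit deviance,

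$$d_\nu(x,\mu)=2d_\beta(x,\mu)=2\int_\mu^x\frac{x-t}{v(t)}\,dt. \tag{1}$$

The integral goes back to Wedderburn [2] and makes sense for every positive continuous $v$. The left side needs a model, and often there is none. In particular, there is none for $v(\mu)=\mu^p$ with $0<p<1$ [3], [4]. These are the beta divergences between squared Euclidean distance and Kullback–Leibler divergence.

Earlier work treats the exact case or particular approximations. Banerjee et al. [5] identified the Bregman divergences that correspond exactly to regular exponential families. Nelder and Pregibon [6] used the approximate density $(2\pi\varphi v(x))^{-1/2}e^{-d_\beta/\varphi}$, where $\varphi$ is the dispersion; see also Efron [7]. Dikmen, Yang and Oja [8] normalized it to cover all Tweedie indices. For smooth $v$, Laplace's method gives it mass $1+O(\varphi)$, and further correction terms give any fixed power of $\varphi$. Woo [9] instead relaxed the definition of a dispersion model.

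We ask how accurately (1) can hold when the left side ranges over *all* natural exponential families. We obtain the following answers.

- For every continuous $v$, in any dimension, the relative error can be made to vanish on compact sets as $\varphi\to0$.
- The best error is $O((\varphi/\log(1/\varphi))^{s/2})$ if and only if $v$ has Hölder–Zygmund smoothness $s$.
- It is $O(\exp(-c\varphi^{-1/(2\sigma-1)}))$ if and only if $v$ is Gevrey of order $\sigma$. Thus it is $O(e^{-c/\varphi})$ exactly for analytic $v$.
- For $v(\mu)=\mu^p$ with $0<p<1$ and any fixed $\varphi$, a single family on $(0,\infty)$ has error
$$O\left(\exp\left\{-\Big(1+\cos^\alpha\frac{\pi}{\alpha}\Big)\frac{\mu^{2-p}}{(2-p)\varphi}\right\}\right),\qquad \alpha=\frac{2-p}{1-p},$$
as $\mu\to\infty$. No family achieves a larger constant in the exponent.

We know of no earlier converse statements or optimal exponent for this problem, but several tools are borrowed. Lemma 3 truncates Daniels' inversion integral [10]. Exponentially small remainders for analytic data are familiar from analytic stationary phase and Bergman kernels [11], [12]. Christ [13] deduced analyticity from lower bounds on complex Laplace transforms. Lemma 4 uses that principle, with the bounds obtained by comparing two dispersions, and is followed by Bernstein's telescoping argument. Optimality in Theorem 2 combines the ridge inequality behind Marcinkiewicz's theorem (see [14]) with a Phragmén–Lindelöf argument like Morgan's [15].

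Sections II–IV contain notation, background and two analytic lemmas. Section V treats general variance functions and Section VI the Tweedie gap. The Appendix proves a cut-off lemma.

## II. Notation

Let $\Omega\subset\mathbb R^m$ be open and convex. The letters $K,K'$ denote compact convex subsets of $\Omega$ with nonempty interior, and $\|\cdot\|_K$ is the supremum norm. Primes on functions denote gradients and Hessians. The ball $B(a,r)\subset\mathbb C^m$ always has a real centre, and $z\cdot w$ is bilinear. We write $\lambda=1/\varphi$. Positive constants $c,C$ may change from line to line.

A continuous function is in $C_*^s$ if its differences of order $\lfloor s\rfloor+1$ with step $h$ are locally uniformly $O(|h|^s)$. For noninteger $s$ this is the Hölder class. A function $f$ is in the Gevrey class $G^\sigma$ if, on each $K$, $\|D^kf\|_K\le C^{k+1}k!^\sigma$ for all $k$. The class $G^1$ consists of the real analytic functions.

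## III. Background

### A. Variance Functions and Beta Divergence

Let $\phi\in C^2(\Omega)$ have positive definite Hessian, and put $v=(\phi'')^{-1}$. For $m=1$, every positive continuous $v$ arises in this way. The beta divergence is the Bregman divergence of $\phi$,

$$d_\beta(x,\mu)=\int_0^1(1-t)\,(x-\mu)\cdot\phi''(\mu+t(x-\mu))(x-\mu)\,dt. \tag{2}$$

### B. Exponential Families and Deviance

Let $\nu$ be a positive measure on $\mathbb R^m$, not carried by a hyperplane, such that

$$\psi_\nu(\theta)=\varphi\log\int e^{\theta\cdot x/\varphi}\,\nu(dx)$$

is finite on some open set. The densities $e^{(\theta\cdot x-\psi_\nu(\theta))/\varphi}$ form a *family with dispersion* $\varphi$. The gradient $\psi_\nu'$ maps the interior of the domain of $\psi_\nu$ diffeomorphically onto the mean domain $\Omega_\nu$ [16].

Let $\phi_\nu$ be the Legendre transform of $\psi_\nu$. The member with mean $\mu$ has covariance $\varphi v_\nu(\mu)$, where $v_\nu=(\phi_\nu'')^{-1}$. The unit deviance is $2\varphi$ times the log-likelihood ratio of the saturated model to the model with mean $\mu$, that is,

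$$d_\nu(x,\mu)=2\{\phi_\nu(x)-\phi_\nu(\mu)-(x-\mu)\cdot\phi_\nu'(\mu)\}.$$

### C. Smoothing

We use these standard facts [17], [18]. The classes $C_*^s$ and $G^\sigma$ are closed under matrix inversion, so $v$ and $\phi''$ have the same regularity. If $\phi''$ is in $C_*^s$, or in $G^\sigma$ with $\sigma>1$, multiplication by a cut-off gives a compactly supported $\tilde\phi$, equal to $\phi$ near $K'$, with $f=\tilde\phi''$ in the same class.

Let $P_n$ be the Fourier multiplier $\varrho(\xi/n)$, where $\varrho$ is smooth, real, even, supported in the unit ball and equal to $1$ near $0$. Then

$$\|f-P_nf\|_\infty\le Ce^{-\omega(n)}, \tag{3}$$

with $\omega(n)=s\log n$ or $\omega(n)=cn^{1/\sigma}$, respectively. Finally, a bounded function $F$ with spectrum in $|\xi|\le t$ is entire, and $|F(z)|\le e^{t|\operatorname{Im}z|}\|F\|_\infty$.

## IV. Basic Elements

**Lemma 1.** *Let $f$ be holomorphic on $B(a,r)$ and real at real points, with $\|f''\|\le M$ and $f''(a)\succeq M^{-1}I$. Then $f$ is convex on the real part of $B(a,c_1r)$, and its Legendre transform there extends holomorphically to $B(f'(a),cr)$ with Hessian bounded by $2M$. The constants depend only on $m$ and $M$.*

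*Proof.* By Cauchy's estimate, $\|f''(z)-f''(a)\|\le1/(2M)$ for $|z-a|\le c_1r$. If $|w-f'(a)|<c_1r/(2M)$, the map $z\mapsto z-f''(a)^{-1}(f'(z)-w)$ is a contraction of this closed ball into itself. Its fixed point $z(w)$ is holomorphic, and real for real $w$. The extension is $w\cdot z(w)-f(z(w))$, whose Hessian is $f''(z(w))^{-1}$. ∎

**Lemma 2.** *Let $F$ be holomorphic with $|F|\le A$ on $B(a,r)$, and let $|F|\le Ae^{-L}$ at real points, where $L\ge0$. Then on $B(a,r/8)$,*

$$|F(z)|\le A\exp\{-L(1-4|\operatorname{Im}z|/r)\}\le Ae^{-L/2}.$$

*Proof.* Apply the two-constants theorem to $\zeta\mapsto F(\operatorname{Re}z+\zeta\operatorname{Im}z/|\operatorname{Im}z|)$ on the upper half-disc of radius $r/2$. At $\zeta=iy$, the arc has harmonic measure $(4/\pi)\arctan(2y/r)\le4y/r$. ∎

## V. Deviance for a General Variance Function

**Definition 1.** The *defect* of $d_\beta$ on $K$ is

$$\mathcal D_K(\varphi)=\inf_\nu\ \sup_{x,\mu\in K,\ x\ne\mu}\left|\log\frac{d_\nu(x,\mu)}{2d_\beta(x,\mu)}\right|.$$

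The infimum is over all families with dispersion $\varphi$ and $K\subset\Omega_\nu$.

Identity (1) gives zero defect when an exact model exists. In general, the supremum is at most $\delta$ if and only if $e^{-\delta}\phi''\preceq\phi_\nu''\preceq e^\delta\phi''$ on $K$. One direction follows from (2), and the other by letting $x\to\mu$. Hence the supremum is comparable to $\|\phi_\nu''-\phi''\|_K$ whenever either is small.

### A. Constructing a Family

**Lemma 3.** *Given $K\subset\operatorname{int}K'$ and $M\ge1$, there are $c,C_0>0$ with the following property. Let $0<r\le1$, $\lambda\ge2$ and $\lambda r^2\ge C_0\log\lambda$. Let $\phi_0$ be holomorphic on $\bigcup_{x\in K'}B(x,r)$ and real at real points. Suppose $\|\phi_0''\|\le M$ there and $\phi_0''\succeq M^{-1}I$ on $K'$, and let $d_0$ be its Bregman divergence.*

*Then there is a positive function $g$ on $K'$ with*

$$\Big|\int_{K'}g(x)e^{-\lambda d_0(x,\mu)}dx-1\Big|\le e^{-c\lambda r^2},\qquad\mu\in K.$$

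*The family with dispersion $1/\lambda$ generated by $\nu=ge^{-\lambda\phi_0}dx$ satisfies $K\subset\Omega_\nu$ and $\|\phi_\nu''-\phi_0''\|_K\le e^{-c\lambda r^2}$.*

*Proof.* Call a quantity *negligible* if it is $O(\lambda^Ce^{-c\lambda r^2})$, with constants depending only on $K,K',M$. Note that $1/r\le\lambda$. Choosing $C_0$ large at the end absorbs all powers of $\lambda$.

*Definition of $g$.* Put $\theta_x=\phi_0'(x)$. By Lemma 1, $\phi_0$ is convex near $K'$, and its Legendre transform $\psi_0$ extends to each $B(\theta_x,cr)$ with bounded Hessian. The extensions agree on overlaps because they agree at real points. Define

$$S_x(z)=\psi_0(\theta_x+z)-\psi_0(\theta_x)-z\cdot x=\tfrac12z\cdot H_xz+O(|z|^3/r),$$

where $H_x=\phi_0''(x)^{-1}$. Let $Q=[-\rho,\rho]^m$, with $\rho$ a small enough fixed multiple of $r$ that

$$\operatorname{Re}S_x(u+iy)\le M|u|^2-\frac{|y|^2}{4M},\qquad u,y\in Q. \tag{4}$$

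Set

$$g(x)=\Big(\frac{\lambda}{2\pi}\Big)^m\int_Qe^{\lambda S_x(iy)}dy. \tag{5}$$

The symmetry $y\mapsto-y$ shows that $g$ is real. The integrand differs from $e^{-\lambda y\cdot H_xy/2}$ by at most $C\lambda r^{-1}|y|^3e^{-\lambda|y|^2/(4M)}$. Therefore

$$g(x)=\Big(\frac\lambda{2\pi}\Big)^{m/2}(\det H_x)^{-1/2}\big(1+O((\lambda r^2)^{-1/2})\big)>0.$$

*Its Laplace transform.* Fix $\mu\in K$ and a complex $\zeta$ with $|\zeta|\le1/\lambda$. We claim that

$$\int_{K'}g(x)e^{-\lambda d_0(x,\mu)+\lambda\zeta\cdot(x-\mu)}dx=e^{\lambda S_\mu(\zeta)}+\text{negligible}. \tag{6}$$

Let $b=\eta\rho$, with $\eta$ small and fixed, so that $\mu+[-b,b]^m\subset K'$. Points outside this cube contribute negligibly, since $d_0(x,\mu)\ge|x-\mu|^2/(2M)$. Inside it, Legendre duality gives

$$g(x)e^{-\lambda d_0(x,\mu)}=\Big(\frac\lambda{2\pi i}\Big)^m\int_{\theta_x-\theta_\mu+iQ}e^{\lambda(S_\mu(z)-z\cdot(x-\mu))}dz.$$

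Translate the contour to $iQ$ by Stokes' theorem. On the side faces, $|y|\ge\rho$ and $|u|\le C\eta\rho$. By (4), the exponent there has real part at most $\lambda\rho^2(C\eta^2-1/(4M))$, so these faces are negligible for small $\eta$.

Integrating in $x$, we find that the left side of (6) equals, up to a negligible term,

$$\frac1{(2\pi i)^m}\int_{iQ}e^{\lambda S_\mu(z)}\prod_{k=1}^m\frac{e^{\lambda b(z_k-\zeta_k)}-e^{-\lambda b(z_k-\zeta_k)}}{z_k-\zeta_k}\,dz.$$

Replace the segment $z_1\in[-i\rho,i\rho]$ by the other three sides of the rectangle reaching $\operatorname{Re}z_1=-b/(2M)$. By (4), the term containing $e^{\lambda b(z_1-\zeta_1)}$ is negligible on this path. The other term is negligible on the mirror path to the right. Moving it there crosses the pole at $\zeta_1$ and contributes $e^{\lambda S_\mu(\zeta_1,z_2,\dots,z_m)}$. The remaining kernels are $O(\lambda)$, so repeating this in each coordinate proves (6). Taking $\zeta=0$ gives the first assertion.

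*Its variance.* Since $\lambda S_\mu(\zeta)$ is bounded, (6) shows that $\psi_\nu-\psi_0$ is holomorphic and negligible on $B(\theta_\mu,1/\lambda)$. Its first two derivatives are then negligible on the ball of half that radius.

On the real part of this smaller ball, $\psi_\nu(\theta)-\theta\cdot\mu$ is uniformly convex, with negligible gradient at the centre. It therefore has a critical point $\tilde\theta$ at negligible distance from $\theta_\mu$. So $\mu\in\Omega_\nu$. As $\psi_0'''=O(1/r)$, the matrix $v_\nu(\mu)=\psi_\nu''(\tilde\theta)$ differs negligibly from $H_\mu$. Inverting completes the proof. ∎

### B. Regularity of Accurate Families

**Lemma 4.** *Let $\lambda_j=2^j$. Suppose that, for large $j$, $L_j$ is nondecreasing, $L_j\ge cj$, and $r_j=(L_j/\lambda_j)^{1/2}$ is nonincreasing. Let $\nu_j$ have dispersion $1/\lambda_j$ and mean domain containing $K'$, and suppose $\phi_j=\phi_{\nu_j}$ satisfies*

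$$\|\phi_j''-\phi''\|_{K'}\le Ce^{-L_j}.$$

*If $K\subset\operatorname{int}K'$, then for large $j$ and all $\mu\in K$, $\phi_j''$ extends holomorphically to $B(\mu,cr_j)$, with a bound independent of $j$ and $\mu$.*

*Proof.* Let $X_j$ follow the member of the $j$th family with mean $\mu$, and write

$$M_j(z)=\mathbb E\,e^{\lambda_jz\cdot(X_j-\mu)}=e^{\lambda_jS_j(z)}.$$

For real $z$ in a small fixed ball $B(0,r_0)$, the maximum of $z\cdot(x-\mu)-\frac12d_{\nu_j}(x,\mu)$ over $K'$ is attained at an interior point with $|x-\mu|\le C|z|$. By duality this maximum is $S_j(z)$. Hence, for a constant $A$,

$$0\le S_j(z)\le A|z|^2,\qquad|S_{j+1}(z)-S_j(z)|\le Ce^{-L_j}|z|^2.$$

In particular, $M_j$ is holomorphic on $B(0,r_0)$ and $|M_j(z)|\le e^{A\lambda_j|z|^2}$.

Choose $\epsilon$ with $\epsilon r_j\le r_0$ and $2A\epsilon^2\le1/8$. On $B(0,\epsilon r_j)$, the difference $M_{j+1}-M_j^2$ is bounded by $2e^{L_j/8}$. At real points it is bounded by $CL_je^{L_j/8-L_j}\le2e^{L_j/8-L_j/2}$. Lemma 2 gives

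$$|M_{j+1}-M_j^2|\le2e^{-L_j/8}\quad\text{on }B(0,\epsilon r_j/8). \tag{7}$$

Fix $J$ large and put $\eta^2=1/(8AL_J)$. We may assume that $\eta\le\epsilon/8$, $32A\eta^2\le1/16$ and $\sum_{j\ge J}e^{-L_j/16}\le1/4$. We show by induction that $S_j$ extends holomorphically to $B(0,\eta r_j)$ with

$$|S_j(z)|\le\Big(8A+16A\sum_{J\le i<j}e^{-L_i/16}\Big)|z|^2\le16A|z|^2. \tag{8}$$

The function $M_J-1$ vanishes to second order at $0$ and is bounded by $4$ for $|z|^2\le1/(A\lambda_J)$. By Schwarz's lemma, $|M_J-1|\le4A\lambda_J|z|^2\le1/2$ on $B(0,\eta r_J)$. Taking logarithms gives (8) for $j=J$.

If (8) holds for $j$, then $|M_j^2|\ge e^{-L_j/16}$ on $B(0,\eta r_j)$. By (7), $|M_{j+1}/M_j^2-1|\le2e^{-L_j/16}\le1/2$ there. Thus $S_{j+1}-S_j$ is holomorphic on this ball and bounded by $2e^{-L_j/16}/\lambda_j$. Schwarz's lemma improves the bound to

$$\frac{2e^{-L_j/16}}{\eta^2L_j}|z|^2\le16Ae^{-L_j/16}|z|^2.$$

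Since $r_{j+1}\le r_j$, the induction is complete.

By (8), $S_j''$ is uniformly bounded on $B(0,\eta r_j/2)$. Also $S_j''(0)=v_{\nu_j}(\mu)\succeq cI$. The Legendre transform of $S_j$ is $u\mapsto\frac12d_{\nu_j}(\mu+u,\mu)$, so Lemma 1 gives the result. ∎

### C. The Rate Characterizes Regularity

**Theorem 1.** *Let $s>0$ and $\sigma\ge1$. As $\varphi\to0$:*

1. *$\mathcal D_K(\varphi)\to0$ for every $K$.*
2. *$v\in C_*^s$ if and only if $\mathcal D_K(\varphi)=O\big((\varphi/\log(1/\varphi))^{s/2}\big)$ for every $K$.*
3. *$v\in G^\sigma$ if and only if, for every $K$, there is $c>0$ with $\mathcal D_K(\varphi)=O\big(\exp(-c\varphi^{-1/(2\sigma-1)})\big)$.*

*Proof.* Fix $K\subset\operatorname{int}K'$.

*From regularity to rates.* For analytic $v$, apply Lemma 3 with $\phi_0=\phi$ and fixed $r$. For continuous $v$, use a smooth cut-off and take $\phi_0=P_n\tilde\phi$ and $r=1$. Letting $\lambda\to\infty$ and then $n\to\infty$ proves 1.

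In the remaining cases, take $\phi_0=P_n\tilde\phi$ and $r=\omega(n)/(4n)$, with $\omega$ as in (3). Write $\phi_0''=P_nf$ as the sum of the pieces $P_tf-P_{t/2}f$, for $t=n2^{-i}\ge6$, and one term $P_tf$ with $t<6$.

Since $\omega(t)/t$ decreases for $t\ge3$, we have $tr\le\omega(t/2)/2$. On $|\operatorname{Im}z|\le r$, each piece is therefore bounded by $Ce^{-\omega(t/2)/2}$. These bounds have a uniformly bounded sum, so $M$ in Lemma 3 can be chosen independently of large $n$.

Put $\lambda=An^2/\omega(n)$, so that $\lambda r^2=A\omega(n)/16$. For a large fixed $A$, Lemma 3 and (3) give $\mathcal D_K(1/\lambda)\le Ce^{-\omega(n)}$. Every large $\lambda$ arises from some real $n$. In case 2 we have $n\asymp(\lambda\log\lambda)^{1/2}$, and in case 3 we have $\omega(n)\asymp\lambda^{1/(2\sigma-1)}$. This gives the stated rates.

*From rates to regularity.* Apply the assumed rate on $K'$ at $\lambda_j=2^j$. Lemma 4 then applies with

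$$L_j=\tfrac s2\log(\lambda_j\log\lambda_j)\qquad\text{or}\qquad L_j=c\lambda_j^{1/(2\sigma-1)}.$$

On $K$ we have $\phi''=\phi_J''+\sum_{j\ge J}F_j$, where $F_j=\phi_{j+1}''-\phi_j''$ and $\phi_J''$ is analytic. The $F_j$ are uniformly bounded on the balls $B(\mu,cr_j)$, and are $O(e^{-L_j})$ at their real points.

In case 2, put $n_j=L_j/r_j$, so that $e^{-L_j}\asymp n_j^{-s}$. Lemma 2 gives $|F_j|\le Cn_j^{-s}$ on $B(\mu,c/n_j)$. By Cauchy's estimate, the differences of order $k=\lfloor s\rfloor+1$ of $\sum F_j$ are at most

$$C\sum_jn_j^{-s}\min\{1,(n_j|h|)^k\}\le C|h|^s,$$

because $n_{j+1}/n_j\to\sqrt2$.

In case 3, $r_j\asymp L_j^{1-\sigma}$. Lemma 2 and Cauchy's estimate give

$$\|D^kF_j\|_K\le C^{k+1}k!\,L_j^{(\sigma-1)k}e^{-L_j/2}\le C^{k+1}k!^\sigma e^{-L_j/4}.$$

Summing over $j$ shows that $\phi''\in G^\sigma$. ∎

The density representation of [1] extends as well.

**Corollary 1.** *If $v$ is analytic and $K\subset\operatorname{int}K'$, then for small $\varphi$ formula (5) defines a positive $g$ with*

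$$\int_{K'}g(x)e^{-d_\beta(x,\mu)/\varphi}dx=1+O(e^{-c/\varphi})\quad\text{uniformly for }\mu\in K.$$

*Proof.* Use Lemma 3 with $\phi_0=\phi$. ∎

After normalization, the log-likelihood of $N$ independent observations is therefore $-\varphi^{-1}\sum_id_\beta(x_i,\mu_i)$, up to a term free of the $\mu_i$ and an error $O(Ne^{-c/\varphi})$.

**Example 1.** The defect is exponentially small for $v(\mu)=\mu^2(1-\mu)^2$ on $(0,1)$, and for the von Neumann divergence on positive definite matrices. For $v(\mu)=1+|\mu|$ on $\mathbb R$, part 2 holds with $s=1$ and with no larger $s$.

## VI. The Tweedie Gap

Let $v(\mu)=\mu^p$ on $(0,\infty)$, with $0<p<1$, and put

$$\alpha=\frac{2-p}{1-p}>2,\qquad\gamma=\frac\pi\alpha,\qquad\kappa=1+\cos^\alpha\gamma,\qquad T(\mu)=\frac{d_\beta(0,\mu)}\varphi=\frac{\mu^{2-p}}{(2-p)\varphi}.$$

Multiplying the observations by $a$ and $\varphi$ by $a^{2-p}$ changes neither $T$ nor $d_\nu/d_\beta$. It thus suffices to treat one value of $\varphi$. We choose the value for which $t=\mu^{1-p}/((1-p)\varphi)$ satisfies $T=t^\alpha$. With $\phi(x)=x^{2-p}/((1-p)(2-p))$, we then have

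$$\mu=\alpha t^{\alpha-1},\qquad\varphi v(\mu)=\alpha(\alpha-1)t^{\alpha-2},\qquad e^{-d_\beta(x,\mu)/\varphi}=e^{-\phi(x)/\varphi}e^{tx-t^\alpha}. \tag{9}$$

The task is to approximate $e^{t^\alpha}$ by $\hat\nu(t)=\int e^{tx}\nu(dx)$ with $\nu\ge0$.

### A. An Extremal Weight

For $z=re^{i\tau}$ with $|\tau|\le\pi$, define

$$U(z)=\begin{cases}-r^\alpha\cos^{\alpha-1}\gamma\,\cos(\alpha|\tau|+\gamma),&|\tau|\le\gamma,\\(\operatorname{Re}z)_+^\alpha,&|\tau|\ge\gamma.\end{cases}$$

Fix $\max(2,\alpha-1)<q<\alpha$ and $\gamma<\gamma_1<\pi/2$. Choose a smooth $w\ge0$ on $[0,\pi]$ that equals $\cos(q(\tau-\gamma/2))$ on $[0,\gamma]$ and vanishes on $[\gamma_1,\pi]$. This is possible, with $w(0)>0$, because $q\gamma<\pi$. Put $W(z)=U(z)-r^qw(|\tau|)$.

**Lemma 5.** *The function $W$ has the following properties.*

1. *$W(z)\le(\operatorname{Re}z)_+^\alpha$ everywhere.*
2. *For fixed $R$ and large $t$, $W(z)\le-(\kappa-1)t^\alpha-ct^q$ on $|z-t|\le R$.*
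3. *For arbitrarily large values of $N'$, some subharmonic function on $\mathbb C$ equals $W-N'\log(1+|z|)+O(1)$.*

*Proof.* We use the identity

$$\frac d{d\tau}\,\frac{\cos(\alpha\tau+a)}{\cos^\alpha\tau}=-\frac{\alpha\sin((\alpha-1)\tau+a)}{\cos^{\alpha+1}\tau}. \tag{10}$$

With $a=\gamma$, it shows that $U/(\operatorname{Re}z)^\alpha$ increases on $0\le\tau\le\gamma$ and reaches $1$ with zero derivative. This proves 1, and shows that $W$ is $C^1$ across $|\tau|=\gamma$.

Part 2 follows from $W(t)=-(\kappa-1)t^\alpha-w(0)t^q$, since $|\nabla W|\le C(1+r)^{\alpha-1}$ and $q>\alpha-1$.

The distributional Laplacian $\Delta W$ vanishes on $0<|\tau|<\gamma$. On the positive axis it has line density $2\alpha\cos^{\alpha-1}\gamma\,\sin\gamma\,r^{\alpha-1}+O(r^{q-1})$. On $|\tau|>\gamma$ it has area density $\alpha(\alpha-1)(\operatorname{Re}z)_+^{\alpha-2}+O(r^{q-2})$, and the last term is absent for $|\tau|\ge\gamma_1$.

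Thus $\Delta W$ is nonnegative outside a disc and has infinite mass there. Restrict $\Delta W/(2\pi)$ to a large disc, where it has mass $N'$. The logarithmic potential of this restriction is continuous and equals $N'\log(1+|z|)+O(1)$. Subtracting it from $W$ proves 3. ∎

Choose $\gamma_0<\gamma$ so that $U>0>\cos\alpha\tau$ for $\gamma_0\le|\tau|\le\gamma$ and $r>0$. Let $\chi(z)=\chi_0(r)\chi_1(|\tau|)$ be a smooth cut-off. Here $\chi_0$ is $0$ for $r\le1/2$ and $1$ for $r\ge1$, while $\chi_1$ is $1$ on $[0,\gamma_0]$ and $0$ on $[\gamma,\pi]$. On $\Gamma=\operatorname{supp}\bar\partial\chi$, the function $e^{z^\alpha}$ is bounded and $W\ge cr^\alpha-C$.

**Lemma 6.** *Let $G$ be holomorphic on $\operatorname{Re}z>0$, real on the positive axis and bounded on $\Gamma$. For every $N$ there is an entire function $E$, real on $\mathbb R$, with*

$$|E(z)-\chi(z)G(z)|\le C_N\sup_\Gamma|G|\,(1+|z|)^{-N}e^{W(z)}.$$

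*The constant $C_N$ does not depend on $G$.*

The proof is in the Appendix.

### B. A Positive Density

**Lemma 7.** *There is a measure $\nu$ with a positive density on $(0,\infty)$ such that $\hat\nu$ is entire and, as $t\to\infty$,*

$$\hat\nu(z)e^{-z^\alpha}=1+O(e^{-\kappa t^\alpha})\qquad\text{for }|z-t|\le1.$$

*Proof.* We first recall Laplace inversion. Suppose $E$ is entire, real on $\mathbb R$, and $O((1+|z|)^{-2})$ in each half-plane $\operatorname{Re}z\le t_0$. Then

$$k(x)=\frac1{2\pi}\int E(t+iy)e^{-(t+iy)x}dy \tag{11}$$

is real, continuous and independent of $t$. Letting $t\to-\infty$ shows that $k=0$ for $x<0$, and Fourier inversion gives $\hat k=E$.

*Positivity at infinity.* Apply Lemma 6 to $G=e^{z^\alpha}$ with $N=\alpha+1$. The resulting $E$ meets the conditions above, because $\chi$ has bounded support in each such half-plane. So $E=\hat h$ for some $h$.

Define $t_x$ by $x=\alpha t_x^{\alpha-1}$. For $t=t_x\ge1$, formula (11) and Lemma 5 give

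$$h(x)e^{tx-t^\alpha}=\frac t{2\pi}\int\chi(1+iy)\,e^{t^\alpha((1+iy)^\alpha-1-i\alpha y)}dy+O(t^{-\alpha}).$$

By (10) with $a=0$ and Taylor's formula, $\operatorname{Re}(1+iy)^\alpha-1\le-cy^2$ on the compact support of the integrand. Laplace's method shows that the right side is asymptotic to a positive multiple of $t^{1-\alpha/2}$. Thus, for some $x_0\ge1$,

$$h(x)\ge c\,t_x^{1-\alpha/2}e^{t_x^\alpha-t_xx},\qquad x\ge x_0. \tag{12}$$

*Positivity everywhere.* Let $f$ be a multiple of the indicator of $[0,x_0]$, large enough that $h+f>0$ on $[0,\infty)$. Adding $f$ spoils the accuracy, so we cancel its transform with a small function supported in $[b,\infty)$, where $b=x_0+1$.

For $R\ge1$, put $G_R(z)=e^{R-b(z+R)}\hat f(z+R)$. Then $|G_R(z)|\le\|f\|_1e^{-\operatorname{Re}z}$ for $\operatorname{Re}z>0$. Lemma 6 with $N=2$ gives an entire $E_R$ with

$$|E_R(z)|\le C(1+|z|)^{-2}e^{(\operatorname{Re}z)_+^\alpha},$$

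uniformly in $R$. By (11), $E_R=\hat k_R$ with $|k_R(x)|\le Ce^{t^\alpha-tx}$ for all $t\ge0$.

Set $e_R(x)=e^{-R-R(x-b)}k_R(x-b)$, which vanishes for $x<b$. For $x\ge b$,

$$|e_R(x)|\le Ce^{-R}e^{-(x-b)+bt_x}e^{t_x^\alpha-t_xx}\le C'e^{-R}h(x).$$

The last step uses (12) and $t_x=o(x)$, which holds because $\alpha>2$. Fix $R$ with $C'e^{-R}\le1/2$. Then $\nu=(h+f-e_R)\,dx$ has a positive density.

*Accuracy.* We have $\hat e_R(z)=e^{bz-R}E_R(z-R)$ and $\hat f(z)=e^{bz-R}G_R(z-R)$. Hence

$$\hat\nu(z)-e^{z^\alpha}=(E-G)(z)-e^{bz-R}(E_R-G_R)(z-R).$$

For $|z-t|\le1$ and large $t$, we have $\chi(z)=\chi(z-R)=1$. Lemmas 5 and 6 bound the right side by $\exp\{-(\kappa-1)t^\alpha-ct^q+O(t)\}$. Finally, $|e^{z^\alpha}|=\exp\{t^\alpha+O(t^{\alpha-1})\}$ and $q>\alpha-1$. ∎

### C. The Optimal Exponent

**Theorem 2.** *Let $v(\mu)=\mu^p$ with $0<p<1$, and let $\varphi>0$.*

1. *There is a positive function $g$ on $(0,\infty)$ such that*
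$$\Big|\int_0^\infty g(x)e^{-d_\beta(x,\mu)/\varphi}dx-1\Big|\le Ce^{-\kappa T(\mu)}\qquad\text{for all }\mu>0. \tag{13}$$
*The family generated by $\nu=ge^{-\phi/\varphi}dx$ has mean domain $(0,\infty)$, and*
$$\Big|\frac{d_\nu(x,\mu)}{2d_\beta(x,\mu)}-1\Big|\le Ce^{-\kappa T(\min(x,\mu))} \tag{14}$$
*whenever $x\ne\mu$ and $T(\min(x,\mu))\ge1$. The constant $C$ depends only on $p$.*

2. *Replace $\kappa$ by any $\kappa'>\kappa$. Then no positive measure in place of $g\,dx$ satisfies (13) for all large $\mu$, and no family on $\mathbb R$ satisfies (14) for all large $x,\mu$.*

*Proof.* We use the normalization (9) and write $\Lambda=\log\hat\nu$.

*Part 1.* Take $\nu$ from Lemma 7. The integral in (13) is $\hat\nu(t)e^{-t^\alpha}$, so (13) holds. Since $\hat\nu$ is finite on $\mathbb R$, the mean domain is the interior $(0,\infty)$ of the convex support [16].

By Cauchy's estimate, the first two derivatives of $\Lambda(z)-z^\alpha$ are $O(e^{-\kappa t^\alpha})$ for $|z-t|\le1/2$. The solution of $\Lambda'(\tilde t)=\mu=\alpha t^{\alpha-1}$ is therefore $\tilde t=t+O(e^{-\kappa t^\alpha})$, and

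$$\varphi v_\nu(\mu)=\Lambda''(\tilde t)=\varphi v(\mu)\big(1+O(e^{-\kappa t^\alpha})\big).$$

By continuity and positivity, $|v/v_\nu-1|\le Ce^{-\kappa T}$ on the whole range $T\ge1$. Integrating as in (2) gives (14).

*Part 2.* Fix $\kappa<\kappa''<\kappa'$. We first show that either bound yields a positive measure with

$$\hat\nu(t)=e^{t^\alpha}\big(1+O(e^{-\kappa''t^\alpha})\big),\qquad t\to\infty. \tag{15}$$

For (13), this follows from (9). For (14), letting $x\to\mu$ gives $v/v_\nu=1+O(e^{-\kappa't^\alpha})$. With $\tilde t$ defined as above,

$$\frac{d\tilde t}{dt}=\frac v{v_\nu},\qquad\frac{d\Lambda(\tilde t)}{dt}=\alpha t^{\alpha-1}\frac v{v_\nu}.$$

Thus $\tilde t-t$ and $\Lambda(\tilde t)-t^\alpha$ converge, with errors $O(e^{-\kappa't^\alpha})$. Multiplying $\nu$ by a suitable $e^{a_0+a_1x}$ makes both limits zero, and (15) follows.

Now fix a large $t_0$ and put $F(z)=\hat\nu(z+t_0)-e^{(z+t_0)^\alpha}$ for $\operatorname{Re}z\ge0$. Positivity of $\nu$ gives the ridge inequality

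$$|\hat\nu(z+t_0)|\le\hat\nu(\operatorname{Re}z+t_0)\le Ce^{(\operatorname{Re}z+t_0)^\alpha}.$$

Hence $|F(z)|\le Ce^{C|z|^\alpha}$, and on the two rays $\arg z=0$ and $\arg z=\gamma$,

$$\log|F(r)|\le(1-\kappa''+o(1))r^\alpha,\qquad\log|F(re^{i\gamma})|\le(\kappa-1+o(1))r^\alpha.$$

Let $a=(\kappa+\kappa'')/2-1$ and $H(\zeta)=F(\zeta^{1/\alpha})e^{a\zeta}$. This function has exponential type in the upper half-plane and is continuous up to the real axis, where $|H(\xi)|\le Ce^{-c|\xi|}$.

For large $A$, $H(\zeta)e^{iA\zeta}$ is also bounded on the positive imaginary axis. By Phragmén–Lindelöf in the two quadrants, it is bounded in the half-plane. A bounded holomorphic function there with boundary logarithmic integral $\int\log|H(\xi)|\,(1+\xi^2)^{-1}d\xi=-\infty$ vanishes identically [19]. So $\hat\nu(t)=e^{t^\alpha}$ for large $t$.

A finite endpoint of the convergence interval of the Laplace transform of a positive measure is a singularity [20, Ch. II, Theorem 5b]. The equality therefore holds for all $t>0$. By Fatou's lemma and $\alpha>2$,

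$$\int x^2\,\nu(dx)\le\lim_{t\downarrow0}\hat\nu''(t)=0.$$

Thus $\nu$ is concentrated at $0$ and $\hat\nu$ is constant, a contradiction. ∎

**Example 2.** For $p=1/2$ we have $\kappa=9/8$, and the error is $O(\exp\{-3\mu^{3/2}/(4\varphi)\})$. For $p=2/3$ we have $\kappa=5/4$. The constant tends to $1$ as $p\downarrow0$ and to $2$ as $p\uparrow1$, although the Gaussian and Poisson models at the endpoints are exact.

## VII. Conclusion

The equality of beta divergence and half the deviance persists, with a controlled error, when no dispersion model has the given variance function. Table I collects the rates. The approximating family depends on $\varphi$. In Theorem 1 it also depends on $K$ and is given by the integral (5). In Theorem 2 it covers the whole half-line, but we have no closed form for its density.

**Table I.** Attainable relative error in $d_\nu=2d_\beta$.

| Variance function | Error | Converse |
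|---|---|---|
| From a dispersion model [1] | $0$ | |
| Continuous | $o(1)$ | |
| $C_*^s$ | $(\varphi/\log(1/\varphi))^{s/2}$ | the rate forces $C_*^s$ |
| $G^\sigma$ | $\exp(-c\varphi^{-1/(2\sigma-1)})$ | the rate forces $G^\sigma$ |
| Analytic | $e^{-c/\varphi}$ | the rate forces analyticity |
| $\mu^p$, $0<p<1$ | $e^{-\kappa T}$ | $\kappa$ cannot be increased |

## VIII. Appendix – Proof of Lemma 6

We use Hörmander's theorem [21, Theorem 4.4.2]. If $W_1$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-2W_1}<\infty$, then $\bar\partial u=f$ has a solution with

$$\int|u|^2e^{-2W_1}(1+|z|^2)^{-2}\le\int|f|^2e^{-2W_1}.$$

Normalize $\sup_\Gamma|G|=1$. Take $f=G\bar\partial\chi$, and take $W_1$ from Lemma 5 with $N'\ge N+\alpha+1$. Since $W\ge c|z|^\alpha-C$ on $\Gamma$, the function $fe^{-W}$ decays faster than any power, uniformly in $G$. We obtain $u$ with

$$\int|u|^2e^{-2W}(1+|z|)^{2N'-4}\le C,$$

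and $E=\chi G-u$ is entire.

Let $D$ be the disc about $z$ of radius $\delta=(1+|z|)^{1-\alpha}$. The oscillation of $W$ on $D$ is bounded. Subtracting from $u$ the Cauchy transform of $f\mathbf 1_D$ and applying the mean value inequality gives

$$|u(z)|\le C\delta^{-1}\|u\|_{L^2(D)}+C\delta\sup_D|f|\le C(1+|z|)^{-N}e^{W(z)}.$$

Both $W$ and $\chi$ are invariant under conjugation. Replacing $E(z)$ by $\frac12(E(z)+\overline{E(\bar z)})$ therefore preserves the bound and makes $E$ real on $\mathbb R$. ∎
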